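# A short proof of the regret and robustness guarantees for degradation-aware battery optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the algorithm of Umenberger and Osguthorpe Rasmussen for pricing battery degradation online. We derive both its stochastic regret bound and its adversarial competitive ratio from one deterministic inequality. That inequality follows from a budget identity and a scalar recursion for the price. The proof relies on no outside result and needs neither optional stopping, averaged multipliers, nor a dynamic regret theorem. Our bounds imply the original ones, constants included, under the conditions that the original proofs use.

## I. Introduction

A battery operator who cycles harder today has less capacity to earn with later. A common way to manage this is to put a price on degradation and maximize each day's revenue net of that price. Umenberger and Osguthorpe Rasmussen [1] learn the price by adding a gradient correction to the running ratio of revenue to degradation. Their main results are $O(\sqrt{T\log T})$ regret for i.i.d. requests and a finite asymptotic competitive ratio for adversarial requests.

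Their analysis follows the correction term, whose feasible interval and comparator both move. It combines a dynamic regret lemma with a martingale argument imported from [2], and then repeats the budget accounting for the adversarial model. We follow the price itself, which stays in a fixed interval, and do the accounting once, before choosing a request model.

### A. Contributions

1. We prove a lower bound on the reward that holds for every request sequence (Lemma 1).
2. We deduce both main theorems of [1], in a few lines each, by choosing one parameter in that bound (Theorems 1 and 2).
3. We state the conditions on which the proofs in [1] rely. Examples 1–3 show that its regret bound needs a large enough price cap, a normalization of units, and a benchmark that acts in every round.

The algorithm is unchanged. The two propositions of [1] on learning augmentation are not treated here.

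### B. Organization

We set up the model in §II and credit earlier arguments in §III. The guarantees are stated and compared with [1] in §IV. Their complete proofs are in the Appendix.

## II. Preliminaries

### A. Online resource allocation problem

An agent has a degradation budget $B=\rho T$ for $T$ rounds. In round $t$ it sees a request $\gamma_t=(f_t,b_t,\mathcal X_t)\in\mathcal S$ and picks $x_t\in\mathcal X_t$, earning $f_t(x_t)$ and spending $b_t(x_t)$. Write $\bar B_t$ for the budget left after round $t$, with $\bar B_0=B$.

**Assumption 1** (Boundedness). Every request satisfies $0\le f\le\bar f$ and $0<\underline b\le b\le\bar b$ on $\mathcal X$.

**Assumption 2** (Calendar aging). Every request has an idle action $0\in\mathcal X$, and $b(0)=\underline b\le\rho$.

An agent that can afford no action retires and earns nothing further. This is the role of the null action of [1], which we keep outside $\mathcal X_t$. The total reward is denoted $\mathsf{ALG}$.

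No convexity is required. As usual, the maxima below are taken to be attained and measurable. Ties may be broken by any rule that does not look at future requests.

### B. Offline solution and dual problem

For $\Gamma=(\gamma_1,\dots,\gamma_T)$, the benchmark is
$$
\mathsf{OPT}(\Gamma)=\max\Big\{\sum_{t=1}^T f_t(y_t):\ y_t\in\mathcal X_t,\ \sum_{t=1}^T b_t(y_t)\le B\Big\}. \tag{1}
$$
The contribution of round $t$ to the dual function is
$$
d_t(\mu)=\max_{x\in\mathcal X_t}\big\{f_t(x)+\mu(\rho-b_t(x))\big\}. \tag{2}
$$
Substituting an optimal solution of (1) into (2) and summing gives weak duality:
$$
\mathsf{OPT}(\Gamma)\le\sum_{t=1}^T d_t(\mu)\qquad\text{for every }\mu\ge0. \tag{3}
$$

### C. Measures of performance

$\mathsf{Regret}(T)$ is the supremum of $\mathbb E[\mathsf{OPT}-\mathsf{ALG}]$ over all distributions on $\mathcal S$, with requests sampled independently. An algorithm is *asymptotically $\alpha$-competitive* if $\mathsf{OPT}(\Gamma)-\alpha\,\mathsf{ALG}\le o(T)$ uniformly over $\Gamma\in\mathcal S^T$, with $\rho$ fixed.

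## III. Related work

### A. Degradation-aware battery optimization

The model, the algorithm and the guarantees come from [1], which contains the only earlier proof we know of. We also retain its observation that the running ratio moves by $O(1/t)$ in round $t$.

### B. Online resource allocation

The underlying dual method is that of Balseiro, Lu and Mirrokni [2]. We borrow two of their devices: cutting the run when the budget becomes low, and choosing a reference price according to whether this happens.

Li, Sun and Ye [3] apply weak duality at each dual iterate, for linear programs in which constraint violations are allowed. We use it in the same way. Comparing with a mixture of a good action and the idle action is the usual source of competitive ratios [1], [2], [4].

### C. Online gradient descent

Telescoping a squared distance is the standard analysis of gradient descent, given in the online setting by Zinkevich [5]. Hall and Willett [6] study iterates that are shifted between gradient steps. Liu et al. [7] bound the effect of corrections to a dual update by their total magnitude, for stochastic packing with constraint violations.

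Our contribution is to arrange these elementary ideas into one inequality that yields both theorems of [1].

## IV. Robust algorithm

### A. Additional assumptions and notation

The algorithm takes a stepsize $\eta>0$, a cap $\mu_{\max}$ and an initial price $\mu_1\in[0,\mu_{\max}]$. The initial split $\mu_1=\hat\mu_1+\phi_1$ is left open in [1], and we allow any $\hat\mu_1\ge0$. Put
$$
m=\max\{\bar f/\underline b,\ \mu_1,\ \hat\mu_1\},\qquad K=\bar f\,\bar b/\underline b^2 .
$$
With $\hat C=(\bar f/\underline b)(1+\bar b/\underline b)$, the constants of [1] are
$$
C_1=\bar f\,\bar b/\rho,\qquad C_2=\tfrac52\mu_{\max}^2\hat C,\qquad C_3=\tfrac12(\rho+\bar b)^2 .
$$
Our error term is
$$
R=\frac{\mu_{\max}}{\eta}\Big(\frac{3m}{2}+K\log T\Big)+C_3\eta T. \tag{4}
$$

The following normalization is needed only to compare $R$ with the expression in [1], whose proof also uses it (see §IV-E):
$$
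\mu_{\max}\ge1,\qquad \hat C(1+\log T)\ge1,\qquad \hat\mu_1\le\max\{\bar f/\underline b,\ \mu_{\max}\}. \tag{5}
$$
Under (5), both $m$ and $K\log T$ are at most $\mu_{\max}\hat C(1+\log T)$. Hence
$$
R\le C_2\,\frac{1+\log T}{\eta}+C_3\eta T. \tag{6}
$$

### B. The algorithm

**Algorithm 1** (from [1]). In each round $t$, until retirement:

1. Play a maximizer $x_t$ of $f_t(x)-\mu_tb_t(x)$ among the $x\in\mathcal X_t$ with $b_t(x)\le\bar B_{t-1}$.
2. Set $g_t=\rho-b_t(x_t)$ and $\hat\mu_{t+1}=\sum_{s\le t}f_s(x_s)\big/\sum_{s\le t}b_s(x_s)$.
3. Let $\phi_{t+1}$ be the point of $[-\hat\mu_{t+1},\ \mu_{\max}-\hat\mu_{t+1}]$ nearest to $\phi_t-\eta g_t$.
4. Set $\mu_{t+1}=\hat\mu_{t+1}+\phi_{t+1}$.

Write $\Pi$ for clipping to $[0,\mu_{\max}]$. Steps 3 and 4 amount to
$$
\mu_{t+1}=\Pi(\mu_t-\eta g_t+\delta_t),\qquad \delta_t=\hat\mu_{t+1}-\hat\mu_t. \tag{7}
$$
The variable $\phi_t$ plays no further part.

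### C. Stochastic i.i.d. request model

**Theorem 1** (Regret bound). *If $\mu_{\max}\ge\bar f/\rho$, then Algorithm 1 satisfies*
$$
\mathsf{Regret}(T)\le C_1+R .
$$
*For a given request distribution, $\mu_{\max}\ge\mathbb E[\mathsf{OPT}]/B$ already gives $\mathbb E[\mathsf{OPT}-\mathsf{ALG}]\le C_1+R$.*

By (6), this gives [1, Theorem 1] with its constants.

The proof is in Appendix B, and the idea is as follows. Credit a round with $d_t(\mu_t)$ if it starts with budget at least $\bar b$, and with a constant $c$ otherwise. Lemma 1 shows that the algorithm earns nearly the total credit on every request sequence. When $c=\mathbb E[\mathsf{OPT}]/T$, each round has expected credit at least $c$.

### D. Adversarial request model

**Theorem 2** (Asymptotic competitive ratio). *Suppose $\underline b<\rho\le\bar b$ and put $\alpha=(\bar b-\underline b)/(\rho-\underline b)$. If $\mu_{\max}\ge\bar f/(\alpha\rho)$, then on every request sequence Algorithm 1 satisfies*
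$$
\mathsf{OPT}(\Gamma)\le\sum_{t=1}^T\max_{x\in\mathcal X_t}f_t(x)\le\alpha\,\mathsf{ALG}+C_1+\alpha R .
$$

By (6), this gives [1, Theorem 2] with its constants. The proof, in Appendix C, takes $c=\bar f/\alpha$ in the same lemma.

**Corollary 1.** *Let $T\ge2$ and $\eta=\sqrt{\log(T)/T}$. Under the respective hypotheses of Theorems 1 and 2, Algorithm 1 has regret $O(\sqrt{T\log T})$ and is asymptotically $\alpha$-competitive.*

*Proof.* For this stepsize, (4) gives $R=O(\sqrt{T\log T})$. ∎

### E. Relationship to the existing analysis

*1) Steps removed.* The proof in [1] uses four steps that ours does not:

- the reward estimate imported from [2], which applies optional stopping to two martingales;
- Jensen's inequality at a multiplier averaged over a random number of rounds;
- a dynamic regret lemma for a moving comparator;
- a second analysis of budget exhaustion for the adversarial model.

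*2) Strength of the statements.* Some of our conditions do not appear in the theorem statements of [1], but its proofs use all of them.

- **The cap.** Those proofs take $\bar f/\rho$ and $\bar f/(\alpha\rho)$ as comparators. Their projection step requires these to lie in $[0,\mu_{\max}]$.
- **The normalization (5).** Lemma 1 of [1] needs diameter $\mu_{\max}\ge1$. Its path length is at least $1$ by definition and is bounded by $\hat C(1+\log T)$. That bound uses $\hat\mu_t\le\bar f/\underline b$ from $t=1$ onward.
- **The range of $\rho$.** The adversarial proof takes $\alpha\ge1$. For $\alpha<1$ the claim already fails with constant positive rewards.

In [1], $\mu_{\max}$ is described as an upper bound on the optimal multiplier. Suppose this bound is valid for all instances with the given $\bar f,\underline b,\bar b$ and $\rho<\bar b$. Then our cap conditions follow. Indeed, repeat a request with (reward, consumption) pairs $(0,\underline b)$ and $(\bar f,b')$, where $b'=\min\{\bar b,\rho+\underline b\}>\rho$. Its dual function strictly decreases up to $\bar f/(b'-\underline b)\ge\bar f/\rho$. For $\rho\ge\bar b$ no cap condition is needed (Remark 1).

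The next three examples show that more generous readings of [1, Theorem 1] are false. They are not used in the proofs. In each, $\rho=2$, $T$ is a multiple of $20$, and every request offers two actions:

- an idle action with reward $a$ and consumption $1$;
- a heavy action with reward $a+4$ and consumption $5$.

Then $\mathsf{OPT}=(a+1)T$, and the optimal multiplier is $1$. When both actions are affordable, the algorithm idles at prices above $1$ and plays heavy at prices below $1$. Let $\tau$ count the rounds in which both are affordable.

**Example 1** (The cap). A cap that only bounds the multiplier of the instance at hand is insufficient. Take $a=2$, $\mu_{\max}=\mu_1=\hat\mu_1=1$ and $\eta=T^{-1/2}$.

For $30\sqrt T<t<\tau$, estimate (11) in the Appendix gives $|\delta_t|\le30/t<\eta$. By (7), an idle round in this range is followed by a price below $1$, and hence by a heavy round. The first $\tau$ rounds therefore consume at least $3\tau-O(\sqrt T)$, so $\tau\le2T/3+O(\sqrt T)$.

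At most four further rounds are played, and each played round earns its consumption plus one. Thus $\mathsf{ALG}\le2T+\tau+4\le8T/3+O(\sqrt T)$, whereas $\mathsf{OPT}=3T$.

**Example 2** (The units). The constant $C_2$ requires some normalization. Take $a=2$, $\mu_{\max}=3$, $\mu_1=\hat\mu_1=2$, $T=40$ and $\eta=1/40$. By induction the algorithm always idles, with $\mu_t=2-(t-1)/40>1$. Its regret is $40$, while $C_1+C_3\eta T=39.5$.

Now multiply rewards, prices, cap and stepsize by $s>0$. The actions do not change, and the regret becomes $40s$. The bound of [1] becomes $39.5s+O(s^2)$, which is too small for small $s$. In contrast, $C_1+R$ scales exactly by $s$.

**Example 3** (The benchmark). The benchmark cannot be allowed to avoid calendar aging by retiring early. Take $a=0$, $\mu_{\max}=2$, $\mu_1=\hat\mu_1=1$ and $\eta=T^{-1/2}$. Playing heavy until the budget is gone would earn $8T/5$.

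For $t\le\tau$ the algorithm has $(\mu_t-1)g_t\ge0$, so
$$
f_t(x_t)=1-g_t\le1+(\mu_t-2)g_t .
$$
It earns nothing after round $\tau$. Estimate (10) in the Appendix, with $\lambda=2$, gives $\mathsf{ALG}\le T+R=T+o(T)$.

## V. Conclusions

Both guarantees of [1] follow from one fact: on every request sequence, the reward nearly covers the dual values at the prices used, together with a flat charge for each round that starts with a low budget. The running ratio enters only through the sum of its absolute increments. The same proof therefore applies to any other estimate computed from past requests, with its own total variation in the error term.

## Appendix: Proofs for the robust algorithm

### A. Proof of the pathwise bound

Let $\tau\in\{0,\dots,T\}$ be the number of rounds $t$ with $\bar B_{t-1}\ge\bar b$. The budget never increases, so these are the first $\tau$ rounds.

**Lemma 1** (Pathwise bound). *Fix $0\le c\le\min\{\bar f,\rho\mu_{\max}\}$. Set $Z_t=d_t(\mu_t)$ for $t\le\tau$ and $Z_t=c$ for $t>\tau$. On every request sequence,*
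$$
\sum_{t=1}^T Z_t\le\mathsf{ALG}+\frac{c\,\bar b}{\rho}+R. \tag{8}
$$

*Proof.* *1) The budget.* Let $\lambda=c/\rho$ if $\tau<T$, and $\lambda=0$ if $\tau=T$. In either case $c(T-\tau)=\lambda\rho(T-\tau)$.

For $t\le\tau$ every action is affordable, so $Z_t=f_t(x_t)+\mu_tg_t$. Also $\rho(T-\tau)=\bar B_\tau-\sum_{t\le\tau}g_t$, by the definition of $g_t$. Therefore
$$
\sum_{t=1}^T Z_t=\sum_{t\le\tau}f_t(x_t)+\lambda\bar B_\tau+\sum_{t\le\tau}(\mu_t-\lambda)g_t. \tag{9}
$$
The first term is at most $\mathsf{ALG}$. The second is at most $c\bar b/\rho$, since $\bar B_\tau<\bar b$ when $\tau<T$. Our $\lambda$ satisfies $\lambda\le\mu_{\max}$ and $\lambda\le\bar f/\rho\le m$, so it remains to show that
$$
\sum_{t\le\tau}(\mu_t-\lambda)g_t\le R\qquad\text{whenever }0\le\lambda\le\min\{m,\mu_{\max}\}. \tag{10}
$$

*2) The running ratio.* For $2\le t\le\tau$, both $\hat\mu_t$ and $f_t(x_t)/b_t(x_t)$ lie in $[0,\bar f/\underline b]$, and $\hat\mu_{t+1}$ is their weighted average. Hence
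$$
|\delta_t|=\frac{b_t(x_t)}{\sum_{s\le t}b_s(x_s)}\,\Big|\frac{f_t(x_t)}{b_t(x_t)}-\hat\mu_t\Big|\le\frac Kt. \tag{11}
$$
Since $\hat\mu_1,\hat\mu_2\in[0,m]$, it follows that $\sum_{t\le\tau}|\delta_t|\le m+K\log T$.

*3) The price.* Put $e_t=\mu_t-\lambda$, so that $|e_t|\le\mu_{\max}$ and $e_1^2\le m\mu_{\max}$. The clipping in (7) moves its argument toward $\lambda$ and never past it. Thus
$$
e_{t+1}^2\le e_{t+1}(e_t-\eta g_t+\delta_t)\le\tfrac12e_{t+1}^2+\tfrac12(e_t-\eta g_t)^2+\mu_{\max}|\delta_t| .
$$
Expanding the square and using $g_t^2/2\le C_3$ gives
$$
e_tg_t\le\frac{e_t^2-e_{t+1}^2}{2\eta}+\frac{\mu_{\max}}{\eta}|\delta_t|+C_3\eta .
$$
Summed over $t\le\tau$, the right side is at most
$$
\frac{m\mu_{\max}}{2\eta}+\frac{\mu_{\max}}{\eta}(m+K\log T)+C_3\eta T=R .
$$
This proves (10). ∎

### B. Proof of the regret bound

Fix the request distribution and take $c=\mathbb E[\mathsf{OPT}]/T\le\bar f$. Either hypothesis of Theorem 1 gives $c\le\rho\mu_{\max}$.

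Taking expectations in (3) shows that $\mathbb E[d_t(\mu)]\ge c$ for each fixed $\mu\ge0$. The history before round $t$ determines whether $t\le\tau$ and, if so, the price $\mu_t$. The request $\gamma_t$ is independent of that history. Conditioning on it therefore gives $\mathbb E[Z_t]\ge c$ for every $t$. By (8),
$$
\mathbb E[\mathsf{OPT}]=cT\le\sum_{t=1}^T\mathbb E[Z_t]\le\mathbb E[\mathsf{ALG}]+C_1+R .
$$
Taking the supremum over distributions gives the bound on $\mathsf{Regret}(T)$. ∎

### C. Proof of the asymptotic competitive ratio

Take $c=\bar f/\alpha$. Lemma 1 applies because $\alpha\ge1$ and $\mu_{\max}\ge\bar f/(\alpha\rho)$.

Let $x\in\mathcal X_t$ and $\mu\ge0$. Evaluating (2) at $x$ and at the idle action gives
$$
d_t(\mu)\ge f_t(x)-\mu(\bar b-\rho),\qquad d_t(\mu)\ge\mu(\rho-\underline b).
$$
Add $\alpha-1$ times the second inequality to the first. Since $(\alpha-1)(\rho-\underline b)=\bar b-\rho$, we obtain $\alpha\,d_t(\mu)\ge f_t(x)$. Also $\alpha c=\bar f\ge f_t(x)$. So $\alpha Z_t\ge\max_x f_t(x)$ in every round, and (8) yields
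$$
\mathsf{OPT}(\Gamma)\le\sum_{t=1}^T\max_{x\in\mathcal X_t}f_t(x)\le\alpha\sum_{t=1}^TZ_t\le\alpha\,\mathsf{ALG}+C_1+\alpha R .
$$
This proves Theorem 2. ∎

**Remark 1.** If $\rho\ge\bar b$, then $\tau=T$ and $\lambda=0$ on every request sequence. The condition $c\le\rho\mu_{\max}$ is then never used, and the cap conditions in the theorems can be dropped.
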